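\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bQ}{\overline{Q}}
\begin{document}

\begin{center}
{\Large\textbf{Particle Filters: A Sharp Threshold for Linear-in-Time\\[2pt] Normalizing Constant Estimation}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this article we determine how many particles are needed to estimate the normalizing constant of a hidden Markov model from a fixed, arbitrary sequence of $n$ observations. We assume only that the densities of the smoothing laws with respect to the predictors are bounded in $L^p$. We prove that a number of particles linear in $n$ suffices for all such models if and only if $p\geq(3+\sqrt5)/2$. Below this threshold the exact worst-case order is $(n/\log n)^{1/p+1/(p-1)}$. In particular, there is a model with weights in $[1/2,2]$ and asymptotic variance $\mathcal{O}(n)$ whose estimate collapses unless order $(n/\log n)^{3/2}$ particles are used. We then introduce a filter with a random number of particles. Its estimate is positive and unbiased, and for every model its relative variance is at most twice the value predicted by the central limit theorem. It restores linear scaling at $p=2$, up to a logarithm. We apply the results to the time scaling conjectured in \cite{jkoz} for multilevel particle filters.
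\end{abstract}

\section{Introduction}

We study the online estimation of the marginal likelihood $Z_n=p(y_{1:n})$ of a partially observed Markov process by a particle filter with $N$ particles. This estimate is the basic input to model comparison and to particle Markov chain Monte Carlo. Its cost is decided by how fast $N$ must grow with $n$.

For partially observed diffusions, \cite{jkoz} proposed two multilevel estimates of $Z_n$. Their analysis keeps $n$ fixed, and they conjectured that, under conditions like those of \cite{cdg}, the numbers of particles should grow linearly with $n$. Two features of their setting matter here. The state space is $\mathbb{R}^d$, where the mixing conditions of \cite{cdg} rarely hold. Moreover, each filter is run for an Euler approximation, so the data do not come from the model being filtered. This leads us to ask what is needed for linear scaling when nothing is assumed about mixing or about the origin of the data.

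The relevant objects are the densities $H_{j,k}(x)=p(x_j=x|y_{1:k})/p(x_j=x|y_{1:j-1})$. Their $L^2$ norms give the asymptotic variance of the estimate as $N\to\infty$ \cite{delm}. If these norms are bounded, that variance is $\mathcal{O}(n)$, which is the usual argument for taking $N\propto n$. Proofs at finite $N$ use much more. The $H_{j,k}$ are uniformly bounded in \cite{alv,bdd,cdg}. Multiplicative drift and minorization conditions are used in \cite{whiteley}, and $L^p$ operator bounds on the whole Feynman--Kac semigroup in \cite{schweizer}. For random data, \cite{ldm} treats conditional particle filters under moment conditions, with $N$ superlinear in $n$. Misspecified data are allowed in \cite{dmo}, which concerns the filter in the limit $N\to\infty$. The closest work is \cite{golowich}. It shows that order $n^2$ particles suffice for approximate sampling under an $L^2$ bound at the final horizon and a coverage condition. It also shows that the actual variance can be exponentially large under these assumptions.

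Our results are as follows.
\begin{itemize}
\item If the $H_{j,k}$ are bounded in $L^p$ with $p\geq p_*:=(3+\sqrt5)/2\approx2.618$, then $N=\mathcal{O}(n\varepsilon^{-2})$ gives relative error $\varepsilon$. No mixing, drift or boundedness condition is needed.
\item For $1<p<p_*$ this is false, and the worst-case number of particles has exact order $(n/\log n)^{1/p+1/(p-1)}$. If only the $H_{j,n}$ are controlled, the exact order is $(n/\log n)^{p/(p-1)}$. At $p=2$ these orders are $(n/\log n)^{3/2}$ and $(n/\log n)^2$.
\item A simple rule for varying the number of particles removes the obstruction. It needs only that the asymptotic variance be $\mathcal{O}(n)$ at all times up to $n$.
\end{itemize}

Section \ref{sec:setup} describes the model and the assumptions, and Section \ref{sec:pf} the algorithms. The theorems and the resulting costs are in Section \ref{sec:theo}. Section \ref{sec:ex} verifies the assumptions for a class of diffusions, uniformly over the data. The main proofs are in the appendix.

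\section{Set Up}\label{sec:setup}

\subsection{Model}

Let $(X_k)_{k\geq1}$ be a Markov chain with initial law $\eta_1$ and transition kernels $(Q_k)_{k\geq2}$. Let $G_k$ be measurable functions with values in $(0,\infty)$. In filtering, $G_k=G(\cdot,y_k)$ is the density of the $k$th observation. The data are fixed throughout. Put $Z_0=1$ and
$$
Z_k=\E\Big[\prod_{i=1}^kG_i(X_i)\Big],\qquad \eta_k(f)=\frac1{Z_{k-1}}\E\Big[f(X_k)\prod_{i=1}^{k-1}G_i(X_i)\Big].
$$
We assume that every $Z_k$ is finite. The measure $\eta_k$ is the predictor at time $k$.

The motivating case is the diffusion
\begin{equation}\label{eq:sde}
dX_t=a(X_t)dt+b(X_t)dB_t,\qquad X_0=x_0\in\mathbb{R}^d,
\end{equation}
observed at integer times. The model at level $l$ uses the Euler scheme with step $h_l=2^{-l}$, and its normalizing constant is written $Z_k^l$.

\subsection{Assumptions}

For $1\leq j\leq k$ define
$$
H_{j,k}(x)=\frac{Z_{j-1}}{Z_k}\,\E\Big[\prod_{i=j}^kG_i(X_i)\,\Big|\,X_j=x\Big],\qquad \sigma_k^2=\sum_{j=1}^k\eta_j\big((H_{j,k}-1)^2\big).
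$$
Then $H_{j,k}$ is the density, with respect to $\eta_j$, of the law of $X_j$ given $y_{1:k}$. For $p\in(1,\infty)$, $\kappa>1$ and a horizon $n$, we consider two conditions. The second is weaker than the first.
\begin{itemize}
\item[\textbf{(A1)}] $\displaystyle\frac1n\sum_{j=1}^n\max_{j\leq k\leq n}\eta_j(H_{j,k}^p)\leq\kappa^{p-1}$.
\item[\textbf{(A2)}] $\displaystyle\frac1n\sum_{j=1}^n\eta_j(H_{j,n}^p)\leq\kappa^{p-1}$.
\end{itemize}
The classical bound $\sup_xH_{j,k}(x)\leq\kappa$ implies (A1) for every $p$. When $p=2$, (A2) says exactly that $\sigma_n^2\leq(\kappa-1)n$. We write
$$
q=\frac p{p-1},\qquad\theta=\max\Big\{1,\ \frac1p+\frac1{p-1}\Big\}.
$$
Thus $\theta=1$ if and only if $(p-1)^2\geq p$, that is, if and only if $p\geq p_*$.

\section{Particle Filters}\label{sec:pf}

\subsection{The Bootstrap Filter}

At time $k$, given the past, draw $N$ independent particles from $\mu_k$ and let $\eta_k^N$ be their empirical measure. Here $\mu_1=\eta_1$ and
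$$
\mu_k(f)=\frac{\eta_{k-1}^N(G_{k-1}Q_kf)}{\eta_{k-1}^N(G_{k-1})},\qquad k\geq2.
$$
The estimate is $\widehat Z_k=\prod_{j\leq k}\eta_j^N(G_j)$, and we put $W_k=\widehat Z_k/Z_k$, with $W_0=1$. It is known that $\E W_k=1$ and that, under standard conditions, $\sqrt N(W_k-1)$ has asymptotic variance $\sigma_k^2$ \cite{delm}.

The actual variance can be dominated by very rare events, so we measure the error by
$$
\cE=\E\big[(\sqrt{W_n}-1)^2\big]=2-2\E\sqrt{W_n}.
$$
For $0<\varepsilon\leq1$ we have $\bbP(|W_n-1|>\varepsilon)\leq9\cE/\varepsilon^2$. Along any sequence of models, $\cE\to0$ if and only if $W_n\to1$ in probability.

\subsection{Multilevel Estimates}

The multilevel particle filter \cite{jklz} runs a bootstrap filter with $N_0$ particles at level $0$. For each $l=1,\dots,L$ it runs, independently, a coupled pair of filters at levels $l$ and $l-1$, with $N_l$ particles each. Each member of a pair is marginally a bootstrap filter. Writing $\widehat Z^l_{n,1}$ and $\widehat Z^{l-1}_{n,2}$ for their outputs, the two estimates of $Z_n^L$ in \cite{jkoz} are
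$$
\widehat Z_n^{\rm sum}=\widehat Z^0_{n,1}+\sum_{l=1}^L\big(\widehat Z^l_{n,1}-\widehat Z^{l-1}_{n,2}\big),\qquad
\widehat Z_n^{\rm prod}=\widehat Z^0_{n,1}\prod_{l=1}^L\frac{\widehat Z^l_{n,1}}{\widehat Z^{l-1}_{n,2}}.
$$

\subsection{The Median-Controlled Filter}\label{sec:med}

Fix integers $N,m\geq1$ and let $R=2m+1$. Run $R$ bootstrap filters side by side for the same model, with running estimates $\widehat Z_k^{(r)}$ and $\widehat Z_0^{(r)}=1$. They interact only through their numbers of particles.

\medskip\noindent\textbf{For} $k=1,2,\dots$ and, conditionally independently, \textbf{for} $r=1,\dots,R$:
\begin{itemize}
\item[(i)] Set $N_k^r=\big\lceil N\widehat Z_{k-1}^{(r)}\big/\operatorname{median}\big(\widehat Z_{k-1}^{(1)},\dots,\widehat Z_{k-1}^{(R)}\big)\big\rceil$.
\item[(ii)] Draw $N_k^r$ independent particles from $\mu_k^r$, which is formed as above from the particles of filter $r$. Call their empirical measure $\eta_k^r$.
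\item[(iii)] Set $\widehat Z_k^{(r)}=\widehat Z_{k-1}^{(r)}\,\eta_k^r(G_k)$.
\end{itemize}
The output at time $k$ is the mean $\overline Z_k=R^{-1}\sum_r\widehat Z_k^{(r)}$.

Letting a population grow in proportion to its weight is an old idea, used for instance in \cite{perm}. Parallel filters are studied in \cite{island}, and the use of medians to boost confidence goes back at least to \cite{jvv}. We have not seen rule (i), or its variance bound, elsewhere.

\section{Theoretical Results}\label{sec:theo}

\subsection{Main Theorems}

\begin{theorem}\label{th:upper}
Assume (A1). Then for all $n,N\geq1$ the bootstrap filter satisfies
$$
\cE\leq8\Big(\frac{\kappa\,n^\theta}N\Big)^{\min\{1,\,p-1\}}.
$$
In particular, $\cE\leq8\kappa n/N$ when $p\geq p_*$.
\end{theorem}

The proof is in Appendix \ref{app:up1}. The next theorem shows that the exponent $\theta$ is optimal and identifies the logarithmic correction. For $i\in\{1,2\}$, let $\cE_i(n,N)$ be the supremum of $\cE$ over all models that satisfy (A$i$). Define
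$$
\cN_1(n)=\begin{cases}n,&p\geq p_*,\\(n/\log n)^\theta,&1<p<p_*,\end{cases}\qquad\qquad\cN_2(n)=(n/\log n)^q.
$$

\begin{theorem}\label{th:sharp}
Fix $p>1$, $\kappa>1$ and $i\in\{1,2\}$, and let $N=N(n)$. Then, as $n\to\infty$,
$$
\cE_i(n,N)\to0\quad\text{if and only if}\quad N/\cN_i(n)\to\infty.
$$
\end{theorem}

\begin{proof}
If $i=2$ or $p<p_*$, sufficiency is Proposition \ref{prop:log1} or \ref{prop:log2}. For necessity, pass to a subsequence along which $N/\cN_i(n)$ is bounded, and apply Proposition \ref{prop:low} with $\omega$ small.

If $i=1$ and $p\geq p_*$, sufficiency is Theorem \ref{th:upper}. For necessity, take the $X_k$ independent and uniform on $\{-1,1\}$, and $G_k(x)=1+cx$. Then $H_{j,k}=G_j$, so (A1) holds for small $c>0$. Here $W_n$ is a product of $n$ independent copies of a variable $\xi\in(0,2)$ with mean $1$ and variance $c^2/N$. Since $(\sqrt\xi-1)^2\geq(\xi-1)^2/6$, we obtain $\E\sqrt{W_n}\leq\exp\{-c^2n/(12N)\}$.
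\end{proof}

The failure of linear scaling does not require the model to change with $n$.

\begin{theorem}\label{th:fixed}
Let $1<p<p_*$ and $\kappa>1$. There are $c>0$ and a single model, with a finite state space at each time, such that
$$
\tfrac12\leq G_k\leq2,\qquad\eta_j(H_{j,k}^p)\leq\kappa^{p-1}\qquad\text{for all }1\leq j\leq k<\infty,
$$
and $W_n\to0$ in probability whenever $N(n)\leq c\,(n/\log n)^\theta$.
\end{theorem}

\begin{proof}
Concatenate the models of Proposition \ref{prop:low}, with $i=1$, $\omega=1$ and horizons $2^s$, $s\geq s_0$. At the start of each block, draw the state afresh from the initial law of that block. Each $H_{j,k}$ is then one of the corresponding functions of the block containing $j$, so the bounds hold. Also, $W_n$ is a product of independent mean-one factors, one for each block. Hence $\E\sqrt{W_n}$ is at most the expected square root of the factor of the last complete block. That block has length at least $n/4$, so $\E\sqrt{W_n}\to0$ if $c$ is small enough.
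\end{proof}

At $p=2$ this model has $\sigma_n^2\leq(\kappa-1)n$ for all $n$, and its effective sample size never falls below $N/4$. Neither quantity reveals the collapse. No other resampling rule with a fixed number of particles prevents it either (Remark \ref{rem:any}). Varying the number of particles does.

\begin{theorem}\label{th:med}
For every model and all $N,m,n\geq1$, the median-controlled filter has the following properties.
\begin{itemize}
\item[\rm(i)] $\overline Z_n$ is positive and unbiased, and
$$
\E\Big[\Big(\frac{\overline Z_n}{Z_n}-1\Big)^2\Big]\leq\frac{2\sigma_n^2}{RN}.
$$
\item[\rm(ii)] There is an event $\Omega_n$ such that
$$
\bbP(\Omega_n^c)\leq n\Big(\frac{32\max_{k\leq n}\sigma_k^2}N\Big)^{m+1},\qquad\E\Big[1_{\Omega_n}\sum_{k=1}^n\sum_{r=1}^RN_k^r\Big]\leq3nRN.
$$
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:med}.

We now compare costs, counting one unit for each particle drawn. Assume (A1) with $p=2$, so that $\sigma_k^2\leq\kappa n$ for $k\leq n$. Given $\varepsilon,\delta\in(0,1)$, take $N=\lceil64\kappa n\rceil$ and $m=\lceil\max\{\varepsilon^{-2},\log_2(n/\delta)\}\rceil$. The relative variance is then at most $\varepsilon^2$. Outside an event of probability at most $\delta$, the expected work is
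$$
\mathcal{O}\big(\kappa n^2\{\varepsilon^{-2}+\log(n/\delta)\}\big).
$$
On the same class the bootstrap filter can need work of order $n^{5/2}/(\log n)^{3/2}$, even for fixed $\varepsilon$. If a sure bound on the work is required, one can set all later $N_k^r$ to $1$ once a budget would be exceeded. The estimate stays positive and unbiased, and it differs from $\overline Z_n$ only when this happens.

\subsection{Multilevel Estimates}

\begin{cor}\label{cor:ml}
Suppose that the models at levels $0,\dots,L$ satisfy (A1) with the same $\kappa$ and $p\geq p_*$. There is a universal constant $C$ such that, for any coupling within the pairs and any $0<\varepsilon\leq1$,
$$
\bbP\Big(\Big|\log\frac{\widehat Z_n^{\rm prod}}{Z_n^L}\Big|>\varepsilon\Big)\leq\frac{C\kappa}{\varepsilon^2}\sum_{l=0}^L\frac n{N_l}.
$$
\end{cor}

\begin{proof}
Put $D=\kappa n\sum_lN_l^{-1}$; we may assume $D\leq1$. Let $\psi(w)=\log w$ on $[1/4,4]$ and $\psi=0$ elsewhere. For a universal $C$ and all $w>0$,
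$$
1_{\{w\notin[1/4,4]\}}+|\psi(w)-(w-1)|+\psi(w)^2\leq C(\sqrt w-1)^2.
$$
The logarithm in the statement is a signed sum of $2L+1$ terms $\log W_n$, one for each filter. Replace each by $\psi(W_n)$. By Theorem \ref{th:upper}, this changes the sum with probability $\mathcal{O}(D)$. The new sum has mean $\mathcal{O}(D)$, because $\E W_n=1$. Its variance is $\mathcal{O}(D)$, because the levels are independent. Chebyshev's inequality completes the proof.
\end{proof}

For the non-negative estimate, this gives the time scaling conjectured in \cite{jkoz}, in probability and without mixing. The bound does not retain the factor $h_l^{1/2}$ that the coupling provides for fixed $n$. The long-time quality of the coupling is a separate question, considered in \cite{jy}. For $\widehat Z_n^{\rm sum}$, the relative variance can grow exponentially even when (A1) holds for every $p$ (Section \ref{sec:signed}).

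\section{Examples}\label{sec:ex}

\subsection{Contractive Diffusions}

The next result covers Laplace, logistic and Student observation noise, with arbitrarily large outliers in the data.

\begin{prop}\label{prop:diff}
In \eqref{eq:sde}, let $b$ be constant and let $a$ be $c_a$-Lipschitz, with $\langle a(x)-a(x'),x-x'\rangle\leq-\lambda_0|x-x'|^2$ for some $\lambda_0>0$. Let $\log G(\cdot,y)$ be $c_G$-Lipschitz for every $y$. Then for every $p>1$ there is a $\kappa$ such that (A1) holds for all $n$, all data and all levels with $h_l\leq\lambda_0/c_a^2$.
\end{prop}

\begin{proof}
Let $\Phi(x,B)$ be the Euler solution at time $1$ started from $x$. Each Euler step multiplies squared distances by at most $1-\lambda_0h_l$, so $\Phi(\cdot,B)$ is $\rho$-Lipschitz with $\rho=e^{-\lambda_0/2}$. Using common noise for two starting points shows that $\log H_{j,k}$ is $c_H$-Lipschitz, with $c_H=c_G/(1-\rho)$. By Gronwall's lemma,
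$$
|\Phi(x,B)-\Phi(x,0)|\leq\zeta:=e^{c_a}\sup_{t\leq1}|bB_t|,\qquad|\Phi(x,0)|\leq\rho|x|+e^{c_a}|a(0)|.
$$
The predictor $\eta_j$ is the law at time $j$ of a Markov chain started at $x_0$. Its kernels have the form $Q(x,dx')f(x')/Qf(x)$, where $Q$ is the Euler kernel and $f$ is $H_{i,j-1}$ or $1$. For $s>0$, the integral of $e^{s|x'|}$ against such a kernel is at most
$$
e^{s|\Phi(x,0)|}\,\frac{\E e^{(s+c_H)\zeta}}{\E e^{-c_H\zeta}}\leq C_se^{s\rho|x|}.
$$
By Jensen's inequality, the moments $m_i$ of $e^{s|x|}$ along this chain obey $m_i\leq C_sm_{i-1}^\rho$. So $\eta_j(e^{s|\cdot|})$ is bounded uniformly in $j$, the data and the level. Finally, $\eta_j(H_{j,k})=1$ gives $H_{j,k}(x)\leq e^{c_H|x|}/\eta_j(e^{-c_H|\cdot|})\leq e^{c_H|x|}\eta_j(e^{c_H|\cdot|})$.
\end{proof}

Theorem \ref{th:upper} therefore gives $\cE\leq Cn/N$ for these models, with $C$ independent of the data and the level. By contrast, the models in our lower bounds have finite state spaces. They are hidden Markov models with binary observations, after rescaling $G_k$ into $(0,1)$, and we do not claim that they arise from \eqref{eq:sde}.

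\subsection{The Signed Estimate}\label{sec:signed}

Take $d=1$, $a(x)=-x$, $b=1$, $x_0=0$, $G(x,y)=e^{-|y-x|}/2$ and $y_k=(-1)^ky$. Proposition \ref{prop:diff} applies at every level. At level $l$ the chain is a Gaussian autoregression with coefficient $\rho_l=(1-h_l)^{1/h_l}$ and noise variance $(1-\rho_l^2)/(2-h_l)$.

For $L\geq1$ the noise variance is at most $2/3$, so $\sum_{k\leq n}(-1)^kX_k$ has variance at most $2n/3$. Since $G(x,y_k)\leq e^{-y+(-1)^kx}/2$, we get $Z_n^L\leq(e^{-y}/2)^ne^{n/3}$. At level $0$ the states are independent standard normal variables. Hence $Z_n^0=(e^{-y}/2)^n\beta_y^n$, where $\beta_y=\E e^{y-|y-X_1|}\to e^{1/2}$ as $y\to\infty$. For a large fixed $y$ it follows that $Z_n^0/Z_n^L\geq e^{n/8}$. The levels are independent, so for some $c>0$
$$
\operatorname{Var}\big(\widehat Z_n^{\rm sum}/Z_n^L\big)\geq\operatorname{Var}\big(\widehat Z^0_{n,1}/Z_n^L\big)\geq c\,e^{n/4}/N_0.
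$$

\appendix

\section{Set Up}

\subsection{Notation}

From now on $\eta_j$ denotes the law of the path $X_{1:j}$ weighted by $G_1\cdots G_{j-1}/Z_{j-1}$. The measures $\eta_j^N$ and $\mu_j$ refer to the ancestral lines of the particles. Functions of $x_j$ are regarded as functions of $x_{1:j}$. Put $\Gamma_j(f)=W_{j-1}\eta_j^N(f)$ and, for $j\geq2$,
$$
\bQ_jf(x_{1:j-1})=\frac{Z_{j-2}}{Z_{j-1}}G_{j-1}(x_{j-1})\int Q_j(x_{j-1},dx_j)f(x_{1:j}).
$$
The definitions give
\begin{equation}\label{eq:id}
\eta_{j-1}\bQ_j=\eta_j,\qquad\bQ_jH_{j,k}=H_{j-1,k},\qquad W_j=\Gamma_j(H_{j,j}).
\end{equation}
Let $\mathcal{F}_j$ be generated by the particles up to time $j$. For $f\geq0$,
\begin{equation}\label{eq:mean}
\E[\Gamma_j(f)|\mathcal{F}_{j-1}]=W_{j-1}\mu_j(f)=\Gamma_{j-1}(\bQ_jf),
\end{equation}
where $\Gamma_0(\bQ_1f)$ means $\eta_1(f)$. Hence $\E\Gamma_j(f)=\eta_j(f)$.

Let $\nu(f)=\eta_n(H_{n,n}f)$ be the smoothing law of $X_{1:n}$. Its restriction to $X_{1:j}$ has density $H_{j,n}$ with respect to $\eta_j$. The random measure $\widehat\nu(f)=\Gamma_n(H_{n,n}f)$ has total mass $W_n$ and mean $\nu$.

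\subsection{Reduction to a Single Path}

For a path $x_{1:n}$, define $K_0=1$ and
\begin{equation}\label{eq:K}
K_k=1+\frac1N\sum_{j=1}^kK_{j-1}H_{j,k}(x_j),\qquad1\leq k\leq n.
\end{equation}
Inequality \eqref{eq:two} below is a form of the second moment expansions in \cite{alv,cdg}. We use it conditionally on a size-biased path, as in the method of \cite{lpp}.

\begin{prop}\label{prop:spine}
For every model, $\cE\leq2\,\nu\big(1\wedge(K_n-1)\big)$.
\end{prop}

\begin{proof}
For $j\leq k$ let $K_{j,k}=1+N^{-1}\sum_{i\leq j}K_{i-1}H_{i,k}(x_i)$. This is a function of $x_{1:j}$, and $K_{k,k}=K_k$. We claim that, for all $f\geq0$ and $k\geq j$,
\begin{equation}\label{eq:two}
\E[\Gamma_j(f)\Gamma_j(H_{j,k})]\leq\eta_j(fK_{j,k}).
\end{equation}
Conditional independence of the particles gives, for $f,g\geq0$,
$$
\E[\eta_j^N(f)\eta_j^N(g)|\mathcal{F}_{j-1}]\leq\mu_j(f)\mu_j(g)+N^{-1}\mu_j(fg).
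$$
This proves \eqref{eq:two} for $j=1$. For $j\geq2$, by \eqref{eq:id} and \eqref{eq:mean}, it bounds the left side of \eqref{eq:two} by
$$
\E\big[\Gamma_{j-1}(\bQ_jf)\Gamma_{j-1}(H_{j-1,k})\big]+\frac1N\E\big[\Gamma_{j-1}(\bQ_j(fH_{j,k}))\Gamma_{j-1}(H_{j-1,j-1})\big].
$$
By induction this is at most $\eta_j(fK_{j-1,k})+N^{-1}\eta_j(fH_{j,k}K_{j-1})=\eta_j(fK_{j,k})$, as claimed.

Define a joint law for the particle system $\xi$ and a path $X$ by $\widehat\E F(\xi,X)=\E[\widehat\nu(F(\xi,\cdot))]$. Under it $X\sim\nu$. Applying \eqref{eq:two} with $j=k=n$ to the function $H_{n,n}f$ gives $\widehat\E[W_nf(X)]\leq\nu(fK_n)$. Thus $\widehat\E[W_n|X]\leq K_n(X)$. By Jensen's inequality,
$$
\E\sqrt{W_n}=\widehat\E\big[W_n^{-1/2}\big]\geq\nu\big(K_n^{-1/2}\big).
$$
It remains to note that $1-K^{-1/2}\leq1\wedge(K-1)$ for $K\geq1$.
\end{proof}

\section{Bootstrap Filter: Upper Bounds}

In this section $X\sim\nu$, and all expectations and orders in probability refer to $\nu$. For a vector $z$ and $r\in(0,\infty]$, write $\|z\|_r=(\sum_j|z_j|^r)^{1/r}$. Put
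$$
A_j=H_{j,n}(X_j),\qquad C_{j,k}=H_{j,k}(X_j)^p/A_j.
$$
These are almost surely positive and finite, and
$$
\E A_j^{p-1}=\eta_j(H_{j,n}^p),\qquad\E C_{j,k}=\eta_j(H_{j,k}^p).
$$
Define $\overline A$ and $\overline C$ by $\overline A^{\,p-1}=n^{-1}\sum_jA_j^{p-1}$ and $\overline C^{\,p-1}=n^{-2}\sum_{j\leq k\leq n}C_{j,k}$. The first has expectation at most $\kappa^{p-1}$ under (A2), and both do under (A1). Comparison of norms gives
\begin{equation}\label{eq:norm}
\|A\|_r\leq n^{\max\{1/r,\,1/(p-1)\}}\,\overline A,\qquad0<r\leq\infty.
\end{equation}

\subsection{Proof of Theorem \ref{th:upper}}\label{app:up1}

Let $K=(K_0,\dots,K_{n-1})$. Since $H_{j,k}(X_j)=(A_jC_{j,k})^{1/p}$, H\"older's inequality in \eqref{eq:K} gives
$$
K_k-1\leq\frac1N\Big(\sum_{j\leq k}C_{j,k}\Big)^{1/p}\big\|(K_{j-1}A_j^{1/p})_{j\leq n}\big\|_q.
$$
Let $r=1/(p-2)$ if $p>2$, and $r=\infty$ otherwise. The last norm is at most $\|K\|_p\|A\|_r^{1/p}$. For $p>2$ this is H\"older's inequality, and for $p\leq2$ it follows from $q\geq p$. Now take the $\ell^p$ norm over $k$ and use \eqref{eq:norm}. Because
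$$
\frac2p+\frac1p\max\Big\{\frac1r,\frac1{p-1}\Big\}=\theta,
$$
we obtain
$$
\|K\|_p\leq n^{1/p}+\frac{n^\theta U}N\|K\|_p,\qquad U:=\overline C^{\,1/q}\,\overline A^{\,1/p}.
$$
By H\"older's inequality, $\E U^{p-1}\leq\kappa^{p-1}$.

On the event $\{2n^\theta U\leq N\}$ we have $\|K\|_p\leq2n^{1/p}$. On that event, \eqref{eq:K} and \eqref{eq:norm} give
$$
K_n-1=\frac1N\sum_{j=1}^nK_{j-1}A_j\leq\frac{\|K\|_p\|A\|_q}N\leq\frac{2n^\theta\overline A}N.
$$
With $s=\min\{1,p-1\}$ it follows that, almost surely,
$$
1\wedge(K_n-1)\leq(2n^\theta U/N)^s+(2n^\theta\overline A/N)^s.
$$
Both $\E U^s$ and $\E\overline A^{\,s}$ are at most $\kappa^s$. Proposition \ref{prop:spine} completes the proof. \qed

\subsection{The Logarithmic Correction}

We use the following form of Gronwall's lemma, for non-negative $s_k,t_k$. If $S_0=0$ and $S_{k+1}\leq(1+s_k)S_k+t_{k+1}$, then $S_n\leq\prod_{k=1}^{n-1}(1+s_k)\sum_{k=1}^nt_k$. We also use that $\log(1+z)\leq z^\beta/\beta$ for $z\geq0$ and $0<\beta\leq1$. Constants $C$ depend only on $p$ and $\kappa$.

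\begin{prop}\label{prop:log1}
Let $1<p<p_*$. For each $n$, take any model that satisfies (A1). If $N/(n/\log n)^\theta\to\infty$, then $\cE\to0$.
\end{prop}

\begin{proof}
The condition $p<p_*$ means that $1/q<1/(p-1)=q-1$. So we can define $\gamma>0$ by
$$
2\gamma=\frac1{p-1}-\max\Big\{\frac1q,\frac1{p(p-1)}\Big\}.
$$
Put $\lambda=\gamma n^{-1}\log n$, $\widetilde K_k=e^{-\lambda k}K_k$ and
$$
D_k=\sum_{j=1}^ke^{-p\lambda(k-j+1)}C_{j,k},\qquad S_k=\sum_{j=1}^k\widetilde K_{j-1}^qA_j^{q-1}.
$$
By (A1), $\E\sum_{k\leq n}D_k\leq n\kappa^{p-1}/\lambda$. H\"older's inequality in \eqref{eq:K} gives
\begin{equation}\label{eq:disc}
e^{-\lambda k}(K_k-1)\leq N^{-1}D_k^{1/p}S_k^{1/q}.
\end{equation}
Therefore $\widetilde K_k^q\leq2^{q-1}(1+N^{-q}D_k^{q-1}S_k)$, and
$$
S_{k+1}\leq\big\{1+(2D_kA_{k+1}/N^p)^{q-1}\big\}S_k+(2A_{k+1})^{q-1}.
$$
By Gronwall's lemma,
$$
S_n\leq e^\Lambda\sum_{j=1}^n(2A_j)^{q-1},\qquad\Lambda:=\sum_{k=1}^{n-1}\log\big\{1+(2D_kA_{k+1}/N^p)^{q-1}\big\}.
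$$
As $1/q<q-1$, the $k$th term of $\Lambda$ is at most $C(D_kA_{k+1}/N^p)^{1/q}$. Another application of H\"older's inequality yields
$$
\E\Lambda\leq\frac C{N^{p-1}}\Big(\E\sum_kD_k\Big)^{1/q}\Big(\E\sum_jA_j^{p-1}\Big)^{1/p}\leq\frac{Cn\lambda^{-1/q}}{N^{p-1}}\leq C\Big(\frac{(n/\log n)^\theta}N\Big)^{p-1}\log n,
$$
where we used $\theta(p-1)=1+1/q$. Thus $\Lambda/\log n\to0$ in probability.

By \eqref{eq:K} and \eqref{eq:disc},
\begin{align*}
K_n-1&=\frac{\|A\|_1}N+\frac1N\sum_{k=1}^{n-1}(K_k-1)A_{k+1}\\
&\leq\frac{\|A\|_1}N+\frac{2n^\gamma e^\Lambda}{N^2}\,\|A\|_{q-1}^{1/p}\Big(\sum_kD_k\Big)^{1/p}\|A\|_q.
\end{align*}
The first term tends to $0$ in probability by \eqref{eq:norm}, since $\theta>\max\{1,1/(p-1)\}$. The second is at most $n^{e+o_P(1)}$, where
$$
e=\gamma-2\theta+\max\Big\{\frac1q,\frac1{p(p-1)}\Big\}+\frac2p+\frac1{p-1}=-\gamma.
$$
So $K_n\to1$ in probability, and Proposition \ref{prop:spine} applies.
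\end{proof}

\begin{prop}\label{prop:log2}
Let $p>1$. For each $n$, take any model that satisfies (A2). If $N/(n/\log n)^q\to\infty$, then $\cE\to0$.
\end{prop}

\begin{proof}
For $j\leq k$, the ratio $H_{j,k}(X_j)/A_j$ is the density, with respect to $\nu$, of the law of $X_{1:j}$ given $y_{1:k}$. It is therefore a mean-one martingale in $j$. Its maximum $V_k$ over $j\leq k$ satisfies $\bbP(V_k>z)\leq1/z$.

Put $S_k=N^{-1}\sum_{j\leq k}K_{j-1}A_j$. Then $K_k\leq1+V_kS_k$, so $S_{k+1}\leq(1+V_kA_{k+1}/N)S_k+A_{k+1}/N$. By Gronwall's lemma,
$$
K_n-1=S_n\leq e^\Lambda\|A\|_1/N,\qquad\Lambda:=\sum_{k=1}^{n-1}\log(1+V_kA_{k+1}/N).
$$
Apply $1+zz'\leq(1+z^q)(1+z'^p)$ with $z=V_kN^{-1/q}$ and $z'=A_{k+1}N^{-1/p}$. The tail bound on $V_k$ gives
$$
\E\log(1+z^q)\leq N^{-1/q}\int_0^\infty\frac{qt^{q-2}}{1+t^q}\,dt\leq CN^{-1/q}.
$$
Also $\log(1+z'^p)\leq qz'^{p-1}=qA_{k+1}^{p-1}N^{-1/q}$. Hence $\E\Lambda\leq CnN^{-1/q}=o(\log n)$. Since $q>\max\{1,1/(p-1)\}$, \eqref{eq:norm} shows that $K_n\to1$ in probability. We conclude by Proposition \ref{prop:spine}.
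\end{proof}

\section{Bootstrap Filter: Lower Bounds}

The model below has a rare transition, after which a particle gains a factor $\alpha$ in weight. Its descendants share a clock, and they gain a further factor $u$ just before they all attempt the next rare transition. About $\alpha u$ simultaneous attempts are needed for one success, and the filter can make only $N$. The clock is random, with mean of order $T$, and this allows $\alpha^{p-1}$ and $u^p$ both to be of order $T$.

\begin{prop}\label{prop:low}
Fix $p>1$, $\kappa>1$ and $i\in\{1,2\}$. Put $\theta_1=1/p+1/(p-1)$ and $\theta_2=q$. There is $c_0>0$ such that, for each $\omega\in(0,1]$, there are finite-state models that satisfy (A$i$) for all large $n$ and
$$
\limsup_{n\to\infty}\ \max\Big\{\E\sqrt{W_n}:\ N\leq c_0\,\omega^{-1/(p-1)}(n/\log n)^{\theta_i}\Big\}\leq\sqrt{1-\omega}.
$$
For $i=1$ they also satisfy $1/2\leq G_k\leq2$ and $\eta_j(H_{j,k}^p)\leq\kappa^{p-1}$ for all $j\leq k\leq n$.
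\end{prop}

\begin{proof}
Constants $C$ depend only on $p$. For a small $c>0$, chosen below, set
$$
T=\Big\lfloor\frac n{2(q+3)\log_2n}\Big\rfloor,\qquad\delta=n^{-2},\qquad\alpha=\Big(\frac{cT}\omega\Big)^{1/(p-1)},\qquad u=\begin{cases}(cT)^{1/p},&i=1,\\cT,&i=2.\end{cases}
$$
Take $n$ so large that $\alpha,u\geq1$ and $\max\{\alpha,u/\delta\}\leq2^{T/2-1}$.

\medskip\noindent\textbf{The model.}
We first define an auxiliary kernel $P$ that runs through independent cycles. The length of a cycle is uniform on $\{T+1,\dots,2T\}$. Independently, its colour is red with probability $\delta$ and white otherwise. Both are drawn when the cycle starts. The state records the colour, the age $s\geq0$ and the remaining time $t\geq0$, where $s+t+1$ is the length. If $t\geq1$, then $(s,t)$ moves to $(s+1,t-1)$. If $t=0$, a new cycle starts. We add an isolated absorbing state $o$.

Let $\pi$ be the invariant law of $P$ with $\pi(o)=1-\omega$. Each pair $(s,t)$ has $\pi$-probability at most $\omega/T^2$, of which a fraction $\delta$ is red. Each value of $s$, and each value of $t$, has probability at most $\omega/T$.

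Put $v(o)=1$ and, on the other states, $v=\chi\cdot\max\{1,u2^{-t}\}$, where
$$
\chi=\min\{1,2^s/\alpha\}\ \text{ on white states},\qquad\chi=\max\{1,(u/\delta)2^{-s}\}\ \text{ on red states}.
$$
Since $s+t\geq T$, at most one of the two factors of $v$ differs from $1$, and at most one changes in any step within a cycle. The model is
$$
\eta_1(x)=\frac{\pi(x)v(x)}{\pi(v)},\qquad Q(x,x')=\frac{P(x,x')v(x')}{Pv(x)},\qquad G_k=\frac{Pv}v,
$$
except that $G_n=1/v$ when $i=2$.

At $t=0$ we have $v=u$ and $Pv=u+(1-\delta)/\alpha$. Elsewhere $v$ changes by a factor of at most $2$ in a step. So $1/2\leq Pv/v\leq2$. Under $Q$, the motion within a cycle is deterministic, and
\begin{equation}\label{eq:birth}
Q\big(x,\{\text{white states with }s=0\}\big)\leq\frac1{\alpha u}\qquad\text{for every }x.
\end{equation}

Products of potentials and transitions telescope, so $\eta_j$ has time-$j$ marginal $\eta_1$ for all $j\leq n$. If $i=1$, then $H_{j,k}=P^{k-j+1}v/v$, and $\nu$ has density $Pv(x_n)/\pi(v)$ with respect to the stationary $P$-chain. If $i=2$, then $H_{j,n}=\pi(v)/v$, and $\nu$ is the law of the stationary $P$-chain.

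\medskip\noindent\textbf{The assumptions.}
Away from $o$ we have
$$
v^{1-p}\leq1+(\alpha2^{-s})^{p-1},\qquad v\leq(1\vee\chi)+u2^{-t},\qquad1\vee\chi\leq1+1_{\rm red}(u/\delta)2^{-s}.
$$
Summing geometric series gives, for every $t_0$,
\begin{equation}\label{eq:pi}
\pi(1\vee v^{1-p})\leq1+Cc,\qquad\pi\big(v^{1-p}1_{\{t=t_0\}}\big)\leq\frac{1+Cc}T,\qquad\pi\big((v-1)_+\big)\leq\frac{4u}T.
\end{equation}
Also $\pi(v)\geq1-\pi(v<1)\geq1-(1+\log_2\alpha)/T$, which tends to $1$.

For $i=2$, we get $\eta_j(H_{j,n}^p)=\pi(v)^{p-1}\pi(v^{1-p})\leq(1+4c)^{p-1}(1+Cc)$. So (A2) holds if $c$ is small.

For $i=1$, we must bound $P^\ell v$ for all $\ell\geq1$. Start the $P$-chain at time $0$ from $x\neq o$, with remaining time $t$. Let $t=\tau_0<\tau_1<\cdots$ be the times at which cycles end. During the first cycle $1\vee\chi$ does not increase, and initially it is at most $1\vee v(x)$. In later cycles we average over the colour. This gives
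$$
P^\ell v(x)\leq1\vee v(x)+2u\sum_{e\geq0}\E\,2^{-|\ell-\tau_e|}.
$$
A window of $T$ consecutive times contains at most one $\tau_e$. Decomposing according to the previous cycle end, we find $\sum_{e\geq1}\bbP(\tau_e=z)\leq1/T$ for every $z$. Therefore
$$
P^\ell v(x)\leq1\vee v(x)+6u/T+2u\,2^{-|\ell-t|}.
$$
At $x=o$ this holds without the last term. Apply Minkowski's inequality for the measure $\pi v^{1-p}$, and use \eqref{eq:pi} and $u^p=cT$:
$$
\big\{\pi(v)\,\eta_j(H_{j,k}^p)\big\}^{1/p}\leq\Big(1+Cc+\frac{4u}T\Big)^{1/p}+\frac{6u}T(1+Cc)^{1/p}+2\big\{3c(1+Cc)\big\}^{1/p}.
$$
Here $u/T\to0$. So for a small $c$, depending only on $p$ and $\kappa$, and all large $n$, we have $\eta_j(H_{j,k}^p)\leq\kappa^{p-1}$ for all $j\leq k\leq n$.

\medskip\noindent\textbf{The particle system.}
We have $\alpha u=\omega^{-1/(p-1)}(cT)^{\theta_i}$. For a suitable $c_0$, it is therefore enough to treat $N\leq\alpha u/2$. For large $n$ this also implies $N\leq n^q$.

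Call a path \emph{clean} if all its states are white. A \emph{birth} is a particle in a white state with $s=0$. It has \emph{generation} $g$ if its ancestral line is clean and contains exactly $g$ births, itself included. Let $J_g$ be the number of births of generation $g$ up to time $n$. Clearly $J_1\leq nN$.

A birth of generation $g$ at time $j$, with remaining time $t$, can have descendants that are births of generation $g+1$ only at time $j+t+1$. Call such a time $g$-active. There are at most $J_g$ such times, and the event that $k$ is $g$-active belongs to $\mathcal{F}_{k-1}$. By \eqref{eq:birth}, the expected number of births at a time $k\geq2$, given $\mathcal{F}_{k-1}$, is at most $N/(\alpha u)\leq1/2$. Summing over the active times gives $\E J_{g+1}\leq\E J_g/2$.

A clean line of length $n$ contains at least $g=\lfloor n/(2T)\rfloor\geq(q+3)\log_2n-1$ births. Writing $F$ for the set of clean paths, we conclude that
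$$
\bbP(\widehat\nu(F)>0)\leq\E J_g\leq nN2^{1-g}\leq4n^{-2}.
$$
The stationary $P$-chain gives $F^c$ probability at most $1-\omega+n\delta$. For $i=2$ this bounds $\nu(F^c)$. For $i=1$, Jensen's inequality and \eqref{eq:pi} give $\pi((Pv-1)_+)\leq4u/T$, so $\nu(F^c)\leq(1-\omega+n\delta+4u/T)/\pi(v)$. In both cases $\nu(F^c)\leq1-\omega+o(1)$. By the Cauchy--Schwarz inequality and $\E\widehat\nu=\nu$,
$$
\E\sqrt{W_n}\leq\E\sqrt{\widehat\nu(F)}+\E\sqrt{\widehat\nu(F^c)}\leq\bbP(\widehat\nu(F)>0)^{1/2}+\nu(F^c)^{1/2}\leq\sqrt{1-\omega}+o(1),
$$
uniformly in $N\leq\alpha u/2$.
\end{proof}

\begin{rem}\label{rem:any}
The proof uses two properties of the algorithm. At each time it selects at most $N$ parents, counted with multiplicity, and then moves them by $Q$. At the end it puts non-negative weights on the ancestral lines, with $\E\widehat\nu=\nu$. The proposition thus holds for every unbiased resampling rule with at most $N$ particles, including adaptive rules and rules that look ahead at the data.
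\end{rem}

\section{Median-Controlled Filter}\label{app:med}

\begin{proof}[Proof of Theorem \ref{th:med}]
Let $W_k^r=\widehat Z_k^{(r)}/Z_k$ and $\Gamma_k^r=W_{k-1}^r\eta_k^r$. Let $M_k$ be the median of $W_k^1,\dots,W_k^R$, and let $\mathcal{F}_k$ be generated by all $R$ filters. The number $N_k^r$ is $\mathcal{F}_{k-1}$-measurable, so \eqref{eq:mean} holds for each filter. By conditional independence and induction, for $f,g\geq0$ and $r\neq r'$,
\begin{equation}\label{eq:cross}
\E\Gamma_k^r(f)=\eta_k(f),\qquad\E\big[\Gamma_k^r(f)\Gamma_k^{r'}(g)\big]=\eta_k(f)\eta_k(g).
\end{equation}
In particular $\overline Z_n$ is unbiased. It is positive because $G_k>0$ and $N_k^r\geq1$.

Fix a horizon $k$ with $\sigma_k^2<\infty$; the bounds to be proved are trivial when a relevant $\sigma_k^2$ is infinite. Put $g_j=(H_{j,k}-1)^2$. The process $\zeta_j^r=\Gamma_j^r(H_{j,k})$, with $\zeta_0^r=1$, is a martingale that ends at $W_k^r$. Since $N_j^r\geq NW_{j-1}^r/M_{j-1}$,
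\begin{equation}\label{eq:var}
\operatorname{Var}(\zeta_j^r|\mathcal{F}_{j-1})\leq\frac{(W_{j-1}^r)^2\mu_j^r(g_j)}{N_j^r}\leq\frac{M_{j-1}}N\,\Gamma_{j-1}^r(\bQ_jg_j).
\end{equation}

\noindent\textbf{Part (i).}
At least $m$ of the $2m$ filters other than $r$ have a value at or above the median. Hence $M_{j-1}\leq m^{-1}\sum_{r'\neq r}W_{j-1}^{r'}$. By \eqref{eq:id} and \eqref{eq:cross}, the right side of \eqref{eq:var} has expectation at most $2\eta_j(g_j)/N$. Summing over $j$, with $k=n$, gives $\operatorname{Var}(W_n^r)\leq2\sigma_n^2/N$. The $W_n^r$ are uncorrelated by \eqref{eq:cross}, and (i) follows.

\medskip\noindent\textbf{Part (ii).}
Let $\tau=\inf\{k\geq1:M_k\notin[1/2,2]\}$ and $\Omega_n=\{\tau>n\}$. On $\Omega_n$ we have $N_k^r\leq1+2NW_{k-1}^r$ for $k\leq n$, which gives the bound on the work.

To bound $\bbP(\tau=k)$, define for $0\leq j\leq k$
$$
U_j^r=(\zeta_j^r-1)^2+\frac2N\sum_{i=j+1}^k\Gamma_j^r(\bQ_{j+1}\cdots\bQ_ig_i).
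$$
Then $U_0^r=2\sigma_k^2/N$ and $U_k^r=(W_k^r-1)^2$. On $\{\tau\geq j\}$ we have $M_{j-1}\leq2$, so \eqref{eq:mean} and \eqref{eq:var} give $\E[U_j^r|\mathcal{F}_{j-1}]\leq U_{j-1}^r$ there. Given $\mathcal{F}_{j-1}$, the variables $U_j^1,\dots,U_j^R$ are independent. Therefore, for any set $I$ of $m+1$ filters, $\prod_{r\in I}U_{j\wedge\tau}^r$ is a non-negative supermartingale.

On $\{\tau=k\}$, there is such a set $I$ with $U_k^r>1/4$ for all $r\in I$. There are at most $4^m$ choices of $I$. By Markov's inequality,
$$
\bbP(\tau=k)\leq4^m\,4^{m+1}\Big(\frac{2\sigma_k^2}N\Big)^{m+1}\leq\Big(\frac{32\sigma_k^2}N\Big)^{m+1}.
$$
Summing over $k\leq n$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{alv} Andrieu, C., Lee, A. \& Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. \emph{Bernoulli}, 24, 842--872.
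\bibitem{bdd} B\'erard, J., Del Moral, P. \& Doucet, A. (2014). A lognormal central limit theorem for particle approximations of normalizing constants. \emph{Electron. J. Probab.}, 19. arXiv:1307.0181.
\bibitem{cdg} C\'erou, F., Del Moral, P. \& Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 47, 629--649.
\bibitem{delm} Del Moral, P. (2004). \emph{Feynman--Kac Formulae}. Springer.
\bibitem{dmo} Douc, R., Moulines, E. \& Olsson, J. (2014). Long-term stability of sequential Monte Carlo methods under verifiable conditions. \emph{Ann. Appl. Probab.}, 24. arXiv:1203.6898.
\bibitem{golowich} Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J. \& Krishnamurthy, A. (2026). Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.
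\bibitem{perm} Grassberger, P. (1997). Pruned-enriched Rosenbluth method: simulations of $\theta$ polymers of chain length up to 1\,000\,000. \emph{Phys. Rev. E}, 56, 3682--3693.
\bibitem{jklz} Jasra, A., Kamatani, K., Law, K. J. H. \& Zhou, Y. (2017). Multilevel particle filters. \emph{SIAM J. Numer. Anal.}, 55. arXiv:1510.04977.
\bibitem{jkoz} Jasra, A., Kamatani, K., Osei, P. P. \& Zhou, Y. (2016). Multilevel particle filters: normalizing constant estimation. arXiv:1605.04963.
\bibitem{jy} Jasra, A. \& Yu, F. (2018). Central limit theorems for coupled particle filters. arXiv:1810.04900.
\bibitem{jvv} Jerrum, M., Valiant, L. \& Vazirani, V. (1986). Random generation of combinatorial structures from a uniform distribution. \emph{Theoret. Comput. Sci.}, 43, 169--188.
\bibitem{ldm} Lindsten, F., Douc, R. \& Moulines, E. (2015). Uniform ergodicity of the particle Gibbs sampler. \emph{Scand. J. Statist.}, 42. arXiv:1401.0683.
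\bibitem{lpp} Lyons, R., Pemantle, R. \& Peres, Y. (1995). Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. \emph{Ann. Probab.}, 23, 1125--1138.
\bibitem{schweizer} Schweizer, N. (2012). Non-asymptotic error bounds for sequential MCMC and stability of Feynman--Kac propagators. arXiv:1204.2382.
\bibitem{island} Verg\'e, C., Dubarry, C., Del Moral, P. \& Moulines, E. (2015). On parallel implementation of sequential Monte Carlo methods: the island particle model. \emph{Stat. Comput.}, 25, 243--260.
\bibitem{whiteley} Whiteley, N. (2013). Stability properties of some particle filters. \emph{Ann. Appl. Probab.}, 23. arXiv:1109.6779.
\end{thebibliography}

\end{document}
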